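# Tight Sample Complexity of Linear Post-Processing for Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

LinearPost (Xian and Zhao, 2024) derives a fair classifier from the dual of a linear program solved on unlabeled samples. Its fairness guarantee rests on uniform convergence, and it weakens as the number of classes $L$ and the number of groups $K$ grow. We show that the algorithm can overfit as much as uniform convergence allows. If the rarest group has $N_{\min}$ samples in expectation, the worst-case unfairness is $\Theta(\sqrt{LK\log L/N_{\min}})$, provided $L$, $K$ and $N_{\min}/(LK\log^3 LK)$ exceed universal constants. The lower bound holds for statistical parity, with Bayes optimal predictors, and for every optimal dual solution. In the hard instance, the sample is recorded in the low-order digits of the empirical group frequencies, and the linear program decodes it. High precision is necessary for this: rounding the group predictor to logarithmically many bits makes the leading term of the error logarithmic in $L$.

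## 1 Introduction

Group fairness criteria, such as *statistical parity* (SP; Calders et al., 2009) and *equalized odds* (Hardt et al., 2016), ask that a classifier predict each class at nearly the same rate on different groups. They are conditions on the population, but an algorithm can enforce them only on a sample. The gap between the two determines how much data a fair learning algorithm needs.

LinearPost, due to Xian and Zhao (2024), enforces these criteria on multiclass problems, with or without access to the sensitive attribute. It shifts the risk of each class by a linear function of the predicted group memberships, and it reads the coefficients from the dual of an empirical linear program (LP). Suppose there are $N$ samples, $L$ classes, and $K$ groups, the rarest of which has probability $p$. Their Section 3.3 shows that, with constant probability, the unfairness exceeds the requested tolerance by at most

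$$O\left(\frac1p\sqrt{\frac{LK\ln L}{N}}\right).\tag{1}$$

The factor $LK\ln L$ bounds the VC dimension of the decision regions of all linear post-processings, and one might expect it to be an artifact of the analysis. Fairness involves at most $LK$ conditional rates. For a classifier fixed in advance, the sample estimates all of them to within $O(\sqrt{\ln(LK)/(pN)})$. Moreover, the LP does not search for a classifier whose rates are badly estimated. A lower bound on the VC dimension would not settle the matter, since it says nothing about which classifier the LP returns.

We construct distributions on which the LP returns a classifier that is essentially as badly estimated as possible. It follows that the whole factor $LK\ln L$ in (1) is necessary once $1/p$ is improved to its correct order, $1/\sqrt p$. We also show that the polynomial dependence on $L$ in the leading term requires a group predictor with many bits.

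Section 1.1 gives the setup and a summary of results, and Section 1.2 discusses earlier work. Section 2 proves the lower bound. Section 3 gives the matching upper bound and the improvement from rounding.

### 1.1 Preliminaries and Main Results

Let $X$ be the input, $Y\in\mathcal Y=\{0,\dots,L-1\}$ the label, and $Z\in\{0,1\}^K$ the group indicators. We are given the pointwise risk $r(x,y)$, which is $1-\Pr(Y=y\mid X=x)$ for the 0-1 loss, and the group predictor $g_k(x)=\Pr(Z_k=1\mid X=x)$. Write $p_k=\mathbb E[g_k(X)]$ and $p=\min_kp_k$.

**Definition 1.1 (Unfairness).** Let $\mathcal C=\{(y_c,\mathcal I_c)\}_c$ be a collection of constraints, with $y_c\in\mathcal Y$ and $\mathcal I_c\subseteq[K]$. The rate of class $y$ on group $k$ under a classifier $h$ is $\gamma_{y,k}(h)=\mathbb E[g_k(X)\mathbf 1[h(X)=y]]/p_k$. The unfairness of $h$ is

$$V(h)=\max_c\max_{k,k'\in\mathcal I_c}|\gamma_{y_c,k}(h)-\gamma_{y_c,k'}(h)|.$$

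SP is the case where the groups partition the population and $\mathcal C=\{(y,[K]):y\in\mathcal Y\}$.

Given i.i.d. samples $x_1,\dots,x_N$ and a tolerance $\alpha\ge0$, let $\hat p_k=\frac1N\sum_ig_k(x_i)$. The *Primal LP* chooses a distribution $\pi(x_i,\cdot)$ over classes for each sample. It minimizes the empirical risk subject to the condition that, for each $c$, the empirical rates

$$\hat\gamma_{y_c,k}=\frac1{N\hat p_k}\sum_ig_k(x_i)\pi(x_i,y_c),\qquad k\in\mathcal I_c,$$

differ by at most $\alpha$. With the score $f_w(x,y)=r(x,y)+g(x)\cdot w_y$, its dual is

$$\text{Dual LP:}\qquad\max_\psi\ \sum_{i=1}^N\min_yf_w(x_i,y)-\frac{\alpha N}2\|\psi\|_1\quad\text{subject to}\quad\sum_{k\in\mathcal I_c}\psi_{c,k}=0\ \ \forall c,$$

where $w_{y,k}=-\sum_{c:\,y_c=y,\,k\in\mathcal I_c}\psi_{c,k}/\hat p_k$. LinearPost takes a maximizer $\hat\psi$ and returns $\hat h(x)=\arg\min_yf_{\hat w}(x,y)$. By complementary slackness, every primal minimizer $\hat\pi$ satisfies

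$$\hat\pi(x_i,y)>0\implies y\in\arg\min_{y'}f_{\hat w}(x_i,y').\tag{2}$$

We keep the assumption of Xian and Zhao, which can always be met by adding continuous noise to $r$.

**Assumption 1.2 (Uniqueness).** For every $w$, the minimizer of $f_w(X,\cdot)$ is almost surely unique.

**Main Results.** Table 1 lists our bounds. The quantity $\Lambda$ lies between $1$ and $\ln L$. For given $L$, $K$ and $N_{\min}=pN$, it equals $\ln L$ once $p$ is small enough. So, as a function of these three parameters, the worst-case unfairness of LinearPost at $\alpha=0$ is

$$\Theta\left(\sqrt{LK\ln L/N_{\min}}\right)$$

throughout the range of Theorem 2.1. If $p$ is also prescribed, the bounds match up to a factor of at most $O(\sqrt{\ln L})$. For instance, when every group has probability $\Omega(1/K)$, LinearPost needs $\Omega(LK^2/\epsilon^2)$ samples to guarantee a small unfairness $\epsilon$.

*Table 1: Order of $V(\hat h)-\alpha$ at constant confidence.*

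| Result | Setting | Bound |
|---|---|---|
| Xian and Zhao (2024), upper | any $\mathcal C$ | $\sqrt{LK\ln L/(p^2N)}$ |
| **Theorem 2.1, lower** | SP | $\sqrt{LK\Lambda/(pN)}$ |
| Theorem 3.1, upper | any $\mathcal C$ | $\sqrt{LK\ln L/(pN)}$ |
| Corollary 3.3, upper | any $\mathcal C$, rounded $g$ | $\sqrt{(K\ln N+\ln L)/(pN)}+LK/(pN)$ |

### 1.2 Related Work

**Fair Post-Processing.** Denis et al. (2021) and Xian et al. (2023) prove finite-sample upper bounds for multiclass SP when the sensitive attribute is observed. Chzhen et al. (2025) and Zhang et al. (2026) treat general constraints with entropic regularization, so their guarantees concern different algorithms. We know of no earlier lower bound on the unfairness of LinearPost that grows polynomially with $LK$.

**Generalization of Convex Programs.** Dual prices learned from samples are studied by Devanur and Hayes (2009), Agrawal et al. (2014), and Hsu et al. (2016). The last of these also bounds the relevant VC dimension from below, which is a statement about all prices rather than the learned ones. Feldman (2016) and Burla and Livni (2026) show that convex empirical risk minimization can overfit in objective value. They are free to design the loss, whereas the form of our program is fixed and the quantity of interest is constraint violation.

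**Techniques.** We use several known ideas.

- Selecting cells by the sign of their sampling error is the basic overfitting strategy in adaptive data analysis (Dwork et al., 2015). Encoding the sample in a few high-precision numbers appears in lower bounds for gradient descent (Schliserman et al., 2025).
- Digit extraction by piecewise linear maps comes from VC lower bounds for neural networks (Bartlett et al., 1998).
- Linear programs can evaluate circuits (Dobkin et al., 1979). Our geometrically decreasing scales resemble those of Klee and Minty (1972) and Amenta and Ziegler (1999).
- The factor $\ln L$ is an algorithmic counterpart of the logarithm in the VC dimension of $L$-fold unions (Eisenstat and Angluin, 2007; Csikós et al., 2019).
- Theorem 3.2 uses a change of measure on a Poisson stopping set, as in Zuyev (1999).

The main work here is to make the LP of LinearPost perform the decoding when its data are an i.i.d. sample.

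## 2 A Lower Bound for LinearPost

**Theorem 2.1 (Lower Bound).** There are universal constants $C_0,c_0>0$ for which the following holds. Let $L\ge8$, $K\ge C_0$, $0<p\le1/(8K)$, and $pN\ge C_0LK\ln^3(LK)$. Define

$$\Lambda=\min\left\{\ln L,\ \frac{\ln(N/LK)}{\ln(pN/LK)}\right\},\qquad\varepsilon=\sqrt{\frac{LK\Lambda}{pN}}.$$

There is an attribute-blind SP problem with the 0-1 loss, $L$ classes, $K$ groups, and smallest group probability $p$, whose Bayes optimal $r,g$ satisfy Assumption 1.2 and have the following property. With probability at least $0.9$, for every $0\le\alpha\le c_0\min\{\varepsilon,(LK)^{-2/3}N^{-1/3}\}$ and every maximizer of Dual LP,

$$V(\hat h)\ge\alpha+c_0\varepsilon.$$

For SP, the dual constraints read $\hat p\cdot w_y=0$. They hold exactly, so $\hat w$ has access to every digit of $\hat p$. We divide part of group 1 into order $LK\Lambda$ cells and arrange for their sample counts to be written in these digits. The rest of the distribution forces the dual weights to evaluate a circuit. The circuit decodes the counts and moves overrepresented cells out of class 0. As a result, the sample understates the rate of class 0 on group 1.

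Throughout this section, $\kappa>0$ is a small universal constant, and $C_0$ is large given $\kappa$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on neither, while those in $\gtrsim$ may depend on $\kappa$. Set

$$q=\frac1{8L},\quad L'=\left\lfloor\frac{L-2}3\right\rfloor,\quad K'=\left\lfloor\frac{K-4}4\right\rfloor,\quad B=\left\lfloor\Big(\frac{\kappa^2N}{LK}\Big)^{1/3}\right\rfloor,\quad W=B^2,\quad Q=\left\lceil\frac{pN}{LK}\right\rceil.$$

Let $b\ge1$ be the largest integer with $2^b\le L'$ and $4Q^{b-1}\le B$, and set

$$R=2^b,\qquad S=R\lfloor L'/R\rfloor\lfloor K'/6\rfloor,\qquad\mu=\frac{\kappa pqN}{Kb}.$$

For large $C_0$ we have $\ln(B/4)\ge\frac14\ln(N/LK)$, and

$$b\gtrsim\Lambda,\qquad S\gtrsim LK,\qquad2R\le B,\qquad2\mu<Q\le B^4,\qquad p\le\kappa.\tag{3}$$

Increasing $C_0$ also makes $\min\{B,\mu\}/\ln(LK)$ as large as we wish.

### 2.1 Selecting Overrepresented Cells

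There will be $Sb$ disjoint *cells* $(s,i)$, where $s\in[S]$ and $i\in[b]$. Each has probability $\mu/N$, and $n_{s,i}$ denotes its number of samples. The cells with the same $s$ form *block* $s$. We partition the blocks into *banks* of $R$ consecutive blocks, and write $\operatorname{pos}(s)\in[R]$ for the position of $s$ in its bank.

Identify $[R]$ with $\{0,1\}^b$. Given fixed keys $\rho_s\in\{0,1\}^b$, define the *address* of block $s$ by

$$o_s=\rho_s\oplus\big(\mathbf 1[n_{s,i}>\mu]\big)_{i\in[b]}.$$

A block *wins* if no later block of its bank has the same address. We will select the cells of winning blocks whose counts exceed $\mu$. Their total surplus is

$$G=\sum_{s\text{ wins}}\ \sum_{i\in[b]}(n_{s,i}-\mu)_+.$$

**Lemma 2.2.** The keys can be fixed so that $G\ge Sb\sqrt\mu/40$ with probability at least $0.99$.

The proofs of Lemmas 2.2, 2.4 and 2.5 are in Appendix A. We fix such keys from now on.

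To encode the counts, let

$$v_s=\sum_{i\in[b]}n_{s,i}Q^{i-1},\qquad\tau_s=\sum_{s'\ge s}v_{s'}(2Q^b)^{s-s'}.$$

If all $n_{s,i}<Q$, then $v_s<Q^b$, $\tau_s\in[v_s,v_s+\frac12]$, and $\tau_{s+1}=2Q^b(\tau_s-v_s)$. In that case $\tau_1$ determines every cell count.

### 2.2 Decoding the Selection from One Number

**Definition 2.3 (Circuit).** A circuit is a sequence of *registers*. Register 0 holds the input $z_0\in\mathbb R$. Every other register holds two real values, each of which is the maximum of at most $B$ *pieces*. A piece is an affine function of the values in one earlier register, called its *source*. We require the following.

1. Only register 1 uses the input as a source.
2. The registers other than the input are colored *even* or *odd*, and each has the opposite color to its non-input sources.
3. Each register is the source of at most $4B$ pieces.

The LP will give us access to $\tau_1$ only through a reciprocal that involves another random count. That count will lie in $\mathcal N=\{n\in\mathbb Z:|n-8LW|\le10LB\}$.

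**Lemma 2.4 (Decoder).** For all small $\theta>0$, there is a circuit with at most $K'L'$ registers of each color, followed by $S$ further even *output* registers, with the following properties. There is one output register for each bank and address, and none of them is a source. Suppose that $n\in\mathcal N$, all $n_{s,i}<Q$, and

$$\left|z_0-\frac1{n+\theta\tau_1}\right|\le\theta^2.$$

Then each output register holds $(m,m^2)$ up to an error that tends to zero uniformly as $\theta\to0$. Here $m$ is the position of the winning block with that bank and address, or $m=0$ if there is none.

### 2.3 Constructing the Distribution

We use four positive numbers $\zeta,\theta,\eta,\sigma$. They are chosen in this order, each sufficiently small given $N,L,K,p$ and the preceding ones. The distribution has finitely many *types*. A sample therefore has finitely many possible vectors of type counts, and each smallness requirement can be met for all of them at once.

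**Coordinates.** Each type has a feature vector $a=(a_0,\dots,a_{K-1})$ with $a_0=1$, $(a_1,a_2)\in\{(0,0),(1,0),(0,1)\}$, and all $|a_k|\le1$. Its group probabilities are

$$g_1=\frac{a_1}2,\qquad g_2=\frac{a_2}2,\qquad g_k=\frac{2a_0+a_k}{8K}\ \ (3\le k<K),\qquad g_K=a_0-\sum_{k<K}g_k.$$

This is a probability vector, and $g_k\ge1/(8K)$ for all $k\ge3$. We write $*$ for coordinate 3 of $a$.

The map $a\mapsto g$ is linear and invertible, so we can change variables from $w$ to $u$ by $g\cdot w_y=a\cdot u_y$. Explicitly, $w_{y,k}$ equals $u_{y,0}-2\sum_{j\ge3}u_{y,j}$, plus $2u_{y,k}$ if $k\le2$, or plus $8Ku_{y,k}$ if $3\le k<K$. Let $T=\sum_ia(x_i)$, so that $T_0=N$. The dual constraints become $T\cdot u_y=0$. Since $8K\hat p_k\le3$ for $3\le k<K$, we also have

$$N\sum_k\hat p_k|w_{y,k}|\le\sum_{k=0}^2T_k|u_{y,k}|+5N\sum_{k\ge3}|u_{y,k}|.\tag{4}$$

**Storing the Circuit.** The input is stored in class 1, coordinate $*$. From the classes $2,\dots,L-1$, choose three disjoint sets of $L'$ classes, called even, odd, and output classes. From the coordinates $k\ge4$, choose $2K'$ disjoint pairs, and call $K'$ of them even and $K'$ odd.

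Give each remaining register its own slot, consisting of a class and a pair. A non-output register gets a class and a pair of its color. An output register gets an output class and an even pair, and the $R$ output registers of a bank share the same pair. The choice of $S$ leaves enough slots. Register $j$ has *level* $\ell(j)=j$, except that all output registers share one level $\ell_{\rm out}$, larger than the rest.

A *variable* is a pair $(y,k)$ with $y\ne0$ and $k\ne*$. It is *live* if it stores a register value, and *idle* otherwise. The coloring guarantees the following. If a value stored at $(y,k)$ has a piece whose source is in class $y'$, then $y'\ne y$ and $(y',k)$ is idle. Unless the source is the input, its two coordinates are also idle in class $y$.

Let $\nu_{y,k}$ be the number of pieces that have their source in class $y$ and belong to a value stored in coordinate $k$ of some class. Then

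$$\sum_k\nu_{y,k}\le4BK,\qquad\sum_y\nu_{y,k}\le BL.\tag{5}$$

Give the variables the weights

$$D_{y,0}=qN,\qquad D_{y,1}=D_{y,2}=2pqN,\qquad D_{y,k}=W(1+\nu_{y,k}/\kappa)\quad(k\ge4).$$

In particular, $D_{y,k}=W$ for live variables.

**Types.** Each type has a feature vector, a set of *permitted* classes with costs, and a *mean count*, which is $N$ times its probability. Permitted classes cost 0 unless stated otherwise.

- A *pin* for each idle $(y,k)$. It has $a=e_0+e_k$, or $a=e_0$ if $k=0$. It permits classes $y$ and $0$, and has mean count $2D_{y,k}$.

- A *gate* for each piece $z\mapsto d_0+d\cdot z$. Suppose the piece belongs to the value of register $j$ stored at $(y,k)$, and its source is register $j'$ in class $y'$. Then
$$a=e_0+e_k+\eta^{\ell(j)-\ell(j')}d,$$
with $d$ placed in the coordinates of the source. The gate permits $y$, and it permits $y'$ at cost $\eta^{\ell(j)}d_0$. Its mean count is $2D_{y,k}=2W$.

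- An *anchor* for each variable $(y,k)$ with $k\ge4$. It has $a=e_0-e_k$, permits only $y$, and has mean count $D_{y,k}$.

- A *star* for each class $y$. It has $a=e_0+e_*$ and permits only $y$. Its mean count is $W$ if $y\ne0$, and $(7L+1)W$ if $y=0$.

- Each *cell* $(s,i)$, with mean count $\mu$ and
$$a=e_0+e_1+\theta Q^{i-1}(2Q^b)^{1-s}e_*+\zeta\,(-2\operatorname{pos}(s),1),$$
where the last term is placed in the pair of its bank. The cell permits class 0. For each address $o$ with $(o\oplus\rho_s)_i=1$, it also permits the class of its bank's output register for $o$, at cost $\zeta\eta^{\ell_{\rm out}}(\operatorname{pos}(s)^2-\frac12)$.

- A *filler* for each $k\in\{1,2\}$. It has $a=e_0+e_k$ and permits only class 0. Its probability is chosen so that $\Pr(a_k=1)=2p$.

- One *ballast* type, which takes the remaining probability and permits only class 0. It has $a=e_0+\sum_{k\ge4}\omega_ke_k$, with $\omega_k$ chosen so that $\mathbb E[a_k]=0$.

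These probabilities are valid. For $k\in\{1,2\}$, the pins and cells with $a_k=1$ have total probability at most $p$, so each filler has probability at least $p$. By (5), the types other than the ballast have total probability at most

$$\frac14+4p+O\left(\frac{LKBW}{\kappa N}\right)=\frac14+O(\kappa)\le\frac12.$$

Hence $|\omega_k|\le1$. Groups 1 and 2 have probability $p$, and the other groups have probability at least $1/(8K)\ge p$.

**Risk.** Give each class that is not permitted cost 1, and add $1/N$ to the cost of class 1 for every type. The input is $X=(t,\xi)$, where $t$ is the type and $\xi$ is independent and uniform on $[-1,1]^L$. Put

$$\tilde r(x,y)=\operatorname{cost}(t,y)+\sigma\xi_y,\qquad\Pr(Y=y\mid X=x)=\frac1L-\frac1{8L}\Big(\tilde r(x,y)-\frac1L\sum_{y'}\tilde r(x,y')\Big).$$

This is a distribution because $|\tilde r|\le2$. Its 0-1 risk is a positive multiple of $\tilde r$ plus a function of $x$. Neither change affects the classifiers that LinearPost can return, so we work with $\tilde r$. Assumption 1.2 holds because of $\xi$.

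Let $n_t$ be the number of samples of type $t$, and $n_*$ the total number of stars.

**Lemma 2.5.** With probability at least $0.97$, the following event $\mathcal E$ holds: every $n_t$ is within a factor $1\pm\kappa$ of its mean, $|T_k|\le\kappa LW$ for all $k\ge4$, and $n_*\in\mathcal N$.

On $\mathcal E$, all cell counts are at most $2\mu<Q$. Only stars, cells, and the gates of register 1 have $a_*\ne0$. Therefore

$$T_*=n_*+\theta\tau_1+O_\theta(\eta)=(1\pm O(\kappa))\,W/q,\tag{6}$$

where $O_\theta$ hides factors that depend on everything chosen before $\eta$.

### 2.4 Solving the Dual LP

Fix a sample in $\mathcal E$. Subtracting $u_0$ from every $u_y$ preserves the classifier and the dual constraints. It also preserves the first term of the dual objective, because $T\cdot u_0=0$. We may therefore maximize $F_\sigma-P$ over $U=\{u:u_0=0,\ T\cdot u_y=0\ \forall y\}$, where

$$F_\sigma(u)=\sum_i\min_y\big(\operatorname{cost}(t_i,y)+\sigma\xi_{i,y}+a(x_i)\cdot u_y\big),\qquad P(u)=\min_{v:\,\hat p\cdot v=0}\frac{\alpha N}2\sum_{y,k}\hat p_k|w_{y,k}+v_k|.$$

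The function $P$ is a seminorm. An element of $U$ is determined by its variables, through

$$u_{y,*}=-\frac1{T_*}\sum_{k\ne*}T_ku_{y,k}.\tag{7}$$

So $\|u\|=\sum_{(y,k)}D_{y,k}|u_{y,k}|$, summed over variables, is a norm on $U$.

We now define a candidate solution. Given $z_0$, run the circuit. Set each live variable of register $j$ to $\eta^{\ell(j)}$ times its value, set $u_{1,0}=-1/N$, and set the other idle variables to zero. This defines $u(z_0)\in U$, and (7) gives $u_{1,*}=1/T_*$. Let $y_1$ be the class of register 1, and choose $z_0$ to solve

$$z_0=u_{1,*}-u_{y_1,*}(z_0).\tag{8}$$

The function $u_{y_1,*}(\cdot)$ has Lipschitz constant $O_\theta(\eta)$ and is $O_\theta(\eta)$ at zero. So (8) has a solution, and by (6) this solution satisfies the hypothesis of Lemma 2.4 with $n=n_*$. Call the resulting point $u^\circ$. We say that a class is *best* for type $t$ if it minimizes $\operatorname{cost}(t,y)+a_t\cdot u^\circ_y$.

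**Lemma 2.6 (Best Classes).** Only permitted classes are best, and the following hold.

1. Both permitted classes of a pin are best.
2. The source class of a gate is best. Its other permitted class is also best if its piece attains the maximum.
3. A cell $(s,i)$ has exactly one best class. This is the class of the output register for $o_s$ if $s$ wins and $n_{s,i}>\mu$, and it is class 0 otherwise.

*Proof.* All permitted costs and all products $a_t\cdot u_y^\circ$ are less than $1/4$ in absolute value. This rules out the classes that are not permitted. A pin has score zero in both of its classes, since the extra cost $1/N$ in class 1 cancels $u^\circ_{1,0}$.

For a gate, the score in $y$ minus the score in $y'$ is $\eta^{\ell(j)}$ times the difference between the stored value and the piece. This follows from the coloring property, together with (8) when the source is the input. The difference is nonnegative, and it is zero when the piece attains the maximum.

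A cell has score zero in class 0. Consider a permitted class $y$, that of the output register for address $o$. Class $y$ stores only output registers, so $|u^\circ_{y,*}|\le\eta^{\ell_{\rm out}}KN(R^2+1)$ by (7). Since $\theta$ is small given $\zeta$, Lemma 2.4 shows that the score in $y$ is

$$\zeta\eta^{\ell_{\rm out}}\Big((\operatorname{pos}(s)-m)^2-\tfrac12+e\Big),\qquad|e|\le\tfrac14.$$

This is negative if $s$ wins and $o=o_s$, and positive otherwise. Finally, the class for $o_s$ is permitted exactly when $n_{s,i}>\mu$. ∎

The next lemma shows that $u^\circ$ is optimal. Its proof needs the type counts only approximately, so their sampling noise does not disturb the computation.

**Lemma 2.7 (Sharp Maximum).** On $\mathcal E$, if $\alpha\le\kappa W/N$, then for all $\Delta\in U$,

$$F_0(u^\circ+\Delta)\le F_0(u^\circ)-\tfrac12\|\Delta\|\qquad\text{and}\qquad P(\Delta)\le\tfrac14\|\Delta\|.$$

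*Proof.* For each variable $(y,k)$, *designate* one type: its pin if it is idle, and the gate of a maximal piece if it is live. Both permitted classes $y,y'$ of a designated type are best. For every other type $t$, pick a best class $y_t$, taking the source class if $t$ is a gate. Restricting each minimum to these classes gives

$$F_0(u^\circ+\Delta)-F_0(u^\circ)\le\sum_{t\text{ designated}}n_t\min\{a_t\cdot\Delta_y,\ a_t\cdot\Delta_{y'}\}+\sum_{t\text{ other}}n_t\,a_t\cdot\Delta_{y_t}.\tag{9}$$

Expand the inner products into terms $a_{t,k}\Delta_{y,k}$. We keep the term in $\Delta_{y,k}$ for the designated type and the anchor of $(y,k)$, and the term in $\Delta_{y,*}$ for the star of class $y$. Deleting any other term changes (9) by at most $n_t|a_{t,k}\Delta_{y,k}|$.

*Kept terms.* The designated type of $(y,k)$ contributes $(1\pm\kappa)\,2D_{y,k}\min\{\Delta_{y,k},0\}$. By (6) and (7), the star of class $y\ne0$ contributes

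$$-(1\pm O(\kappa))\,q\sum_{k\ne*}T_k\Delta_{y,k}.$$

For $k\le2$, we have $qT_k=(1\pm\kappa)D_{y,k}$. For $k\ge4$, we have $q|T_k|\le\kappa D_{y,k}$, and the anchor contributes $-(1\pm\kappa)D_{y,k}\Delta_{y,k}$. Since $2\min\{z,0\}-z=-|z|$, the kept terms sum to at most $-(1-O(\kappa))\|\Delta\|$. The same estimates give

$$W\sum_y|\Delta_{y,*}|\le2\|\Delta\|.\tag{10}$$

*Deleted terms.* Terms in class 0 vanish. By (10), the terms carrying a factor $\zeta$, $\theta$ or $\eta$ contribute at most $\kappa\|\Delta\|$ in total when these numbers are small. Every remaining term has $|a_{t,k}|=1$ and belongs to a variable. We bound the total count of the types that contribute to each variable.

- For $(y,k)$ with $k\ge4$, these are $\nu_{y,k}$ gates with source class $y$. Their total count is at most $4W\nu_{y,k}\le4\kappa D_{y,k}$.
- For $(y,2)$, there are none.
- For $(y,1)$, these are the cells whose best class is $y$. Class $y$ stores at most $K$ output registers, and each attracts at most $b$ cells. The total count is at most $2Kb\mu=\kappa D_{y,1}$.
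- For $(y,0)$, they include the cells just counted and the pins of $(y,1)$ and $(y,2)$, with total count $O(pqN)$. The others are the star, anchors, and remaining pins of class $y$ apart from the pin of $(y,0)$, together with gates that permit $y$. By (5), these have total count $O(KBW/\kappa)$. Both bounds are $O(\kappa)D_{y,0}$.

The deleted terms thus contribute $O(\kappa)\|\Delta\|$, which proves the first claim for small $\kappa$.

For the second claim, take $v=0$ in the definition of $P$ and apply (4). We have $\alpha N\le\kappa W$ and $\alpha\le\kappa q$. Together with (10), these give $P(\Delta)=O(\kappa)\|\Delta\|$. ∎

*Proof of Theorem 2.1.* For small $c_0$, the hypothesis on $\alpha$ implies $\alpha\le\kappa W/N$. Assume $\mathcal E$. Since $|F_\sigma-F_0|\le N\sigma$ and $P$ is a seminorm, Lemma 2.7 shows that every maximizer $\hat u$ satisfies

$$\|\hat u-u^\circ\|\le8N\sigma.$$

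For small $\sigma$, it follows that every minimizer of $f_{\hat w}(x,\cdot)$ is a best class for the type of $x$. So $\hat h$ uses only best classes, and by (2) the same is true of any primal minimizer $\hat\pi$.

For $k\in\{1,2\}$, define the empirical and the expected number of points with $a_k=1$ outside class 0:

$$\hat M_k=\sum_ia_k(x_i)\big(1-\hat\pi(x_i,0)\big),\qquad M_k=N\,\mathbb E\big[a_k(X)\mathbf 1[\hat h(X)\ne0]\big].$$

We compute $\hat M_k-M_k$ type by type. Fillers contribute nothing. By Lemma 2.6, the cells contribute exactly $G$ to $\hat M_1-M_1$.

Let $t$ be the pin of $(y,k)$. On this type, both $\hat h$ and $\hat\pi$ choose between $y$ and $0$ by comparing $\xi_y-\xi_0$ with one threshold. Almost surely, at most one sample lies on the threshold. The contribution of $t$ is therefore at most $1+\Gamma_t$ in absolute value, where

$$\Gamma_t=\sup_z\Big|\#\{i:t_i=t,\ \xi_{i,y}-\xi_{i,0}<z\}-N\Pr(\text{type }t,\ \xi_y-\xi_0<z)\Big|.$$

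Conditioning on $n_t$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\Gamma_t=O(\sqrt{pqN})$. Summing over these $2(L-1)$ pins, put

$$\Gamma=\sum_t(1+\Gamma_t)+|T_1-2pN|+|T_2-2pN|.$$

By Markov's inequality, $\Gamma=O(\sqrt{LpN})$ with probability at least $0.99$.

Primal feasibility gives $|\hat M_1/T_1-\hat M_2/T_2|\le\alpha$. Replacing $T_k$ by $2pN$ changes $\hat M_k/T_k$ by at most $|T_k-2pN|/(2pN)$. Since $1-\gamma_{0,k}(\hat h)=M_k/(2pN)$, we obtain

$$V(\hat h)\ge\frac{M_2-M_1}{2pN}\ge\frac{G-\Gamma}{2pN}-\alpha.$$

By Lemma 2.2 and (3), $G\gtrsim\sqrt{LK\Lambda\,pN}$ with probability at least $0.99$. As $K\ge C_0$, we then have $\Gamma\le G/2$. Hence $V(\hat h)\ge3c_0\varepsilon-\alpha\ge\alpha+c_0\varepsilon$ for small $c_0$. The three events used do not depend on $\alpha$ or on the maximizer, and they hold together with probability at least $0.95$. ∎

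## 3 Upper Bounds for LinearPost

The results of this section hold for every $\mathcal C$, every $\alpha\ge0$, and all $L,N\ge2$. The two theorems are proved in Appendix B.

### 3.1 Arbitrary Group Predictors

**Theorem 3.1 (Sample Complexity).** Under Assumption 1.2, with probability at least $1-\delta$, every maximizer of Dual LP satisfies

$$V(\hat h)\le\alpha+O\left(\sqrt{\frac{LK\ln L+\ln(1/\delta)}{pN}}\right).$$

This is the uniform convergence argument of Xian and Zhao with a standard variance-sensitive inequality. We include it because it matches Theorem 2.1.

### 3.2 Rounded Group Predictors

In Section 2, the cell counts reach the circuit through $\hat p$. This reflects a general fact. Near the optimum, the samples assigned to a given class affect the dual objective only through the $K$ numbers $\hat p_k$. If these numbers have few bits, they cannot carry enough information to overfit.

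**Theorem 3.2 (Finite Precision).** Suppose that every value of $g$ is an integer multiple of $2^{-\beta}$, for an integer $\beta\ge0$, and that Assumption 1.2 holds. Let $\hat\psi$ be the maximizer of Dual LP with the least Euclidean norm. With probability at least $1-\delta$,

$$V(\hat h)\le\alpha+O\left(\sqrt{\frac{K(\beta+\ln N)+\ln(L/\delta)}{pN}}+\frac{LK}{pN}\right).$$

**Corollary 3.3 (Rounding).** Let $g$ be arbitrary, and round it up to a multiple $\tilde g$ of $2^{-\lceil\log_2N\rceil}$. Suppose that $(r,\tilde g)$ satisfies Assumption 1.2, and run LinearPost on $(r,\tilde g)$ with the least-norm maximizer. With probability at least $1-\delta$, the unfairness with respect to the original $g$ is at most

$$\alpha+O\left(\sqrt{\frac{K\ln N+\ln(L/\delta)}{pN}}+\frac{LK}{pN}\right).$$

*Proof.* Rounding up does not decrease any $p_k$, and it changes each rate $\gamma_{y,k}(h)$ by at most $1/(pN)$. Apply Theorem 3.2 to $\tilde g$. ∎

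With rounding, $\tilde O\big(K/(p\epsilon^2)+LK/(p\epsilon)\big)$ samples therefore suffice for unfairness $\epsilon$ at $\alpha=0$. Without it, Theorem 2.1 shows that $\Omega(LK/(p\epsilon^2))$ samples are needed in the worst case, for small $\epsilon$.

## 4 Conclusion and Limitations

We determined the worst-case unfairness of LinearPost up to constants, as a function of the number of classes, the number of groups, and the expected sample size of the rarest group. The dimension factor in its guarantee is a property of the algorithm, and no sharper analysis can remove it under the same assumptions. Rounding the group predictor removes most of the dependence on the number of classes.

**Scope of the Lower Bound.** Theorem 2.1 concerns LinearPost and is not a minimax bound over all algorithms. The hard distribution depends on $N$, and it uses much higher precision and much smaller noise than a floating-point implementation would. It does not cover binary labels or a binary sensitive attribute. We have not studied the excess risk.

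**Remaining Gaps.** When $p$ is of order $1/K$ and $L$ grows, Theorems 2.1 and 3.1 can differ by a factor of $\sqrt{\ln L}$. We also do not know whether the dependence on $\beta$ in Theorem 3.2 is optimal.

## A Omitted Proofs for Section 2

*Proof of Lemma 2.2.* Draw the keys independently and uniformly. The addresses are then i.i.d. uniform and independent of the counts. Reveal them in decreasing order of $s$. Each block in the upper half of its bank wins with conditional probability at least $1/2$. So $G$ stochastically dominates

$$G'=\sum_{s:\,\operatorname{pos}(s)>R/2}\epsilon_s\sum_i(n_{s,i}-\mu)_+,$$

where the $\epsilon_s\in\{0,1\}$ are fair coins, independent of each other and of the counts.

A cell count is binomial with variance $v\in[0.9\mu,\mu]$ and fourth central moment at most $4v^2$. Hölder's inequality gives $\mathbb E|n_{s,i}-\mu|\ge\sqrt v/2$. Hence $\mathbb E(n_{s,i}-\mu)_+\in[\sqrt\mu/5,\sqrt\mu]$, and $\mathbb EG'\ge Sb\sqrt\mu/20$.

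Increasing functions of distinct multinomial counts have nonpositive covariance. Conditioning on the coins therefore gives $\operatorname{Var}G'\le Sb\mu+Sb^2\mu$. By Chebyshev's inequality, $G'<Sb\sqrt\mu/40$ has probability $O(1/S)\le0.01$. Some fixed choice of keys does at least as well as the average. ∎

*Proof of Lemma 2.4.* Call the difference of a register's two values its *content*; the content of the input is $z_0$. A continuous piecewise linear function on $\mathbb R$ with at most $B$ segments is a difference of two maxima of at most $B$ affine functions, as one sees by separating its convex and concave kinks. So one register can apply any such function to the content of another.

*Recovering $\tau_1$.* For $n\in\mathcal N$, let

$$J_n=\big[1/n-\sqrt\theta,\ 1/n+\theta^2\big],\qquad\lambda_n(z)=n^2(1/n-z)/\theta.$$

For small $\theta$, the intervals are disjoint subsets of $(0,2)$, and $\lambda_n\ge-1$ on $J_n$. Under the hypothesis, $z_0\in J_n$ and

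$$\left|\lambda_n(z_0)-\frac{n\tau_1}{n+\theta\tau_1}\right|\le n^2\theta,$$

so $\lambda_n(z_0)\to\tau_1$ as $\theta\to0$.

Split $\mathcal N$ into $O(L)$ batches of at most $B/4$ consecutive integers. For each batch, use a function that equals $3+\lambda_n$ on $J_n$ for $n$ in the batch, and is the identity on the other intervals and on $[2,\infty)$. It needs at most $B/2+3\le B$ segments. Compose these functions and subtract 3. With one more identity register if needed, we obtain an even register with content $\lambda_n(z_0)$.

The rest of the circuit is continuous and does not depend on $\theta$, and $\tau_1$ has finitely many possible values. It therefore suffices to treat content exactly equal to $\tau_1$.

*From $\tau_s$ to $\tau_{s+1}$.* Let $E=\lfloor B/2\rfloor$. By (3), $v_s<Q^b\le B^5\le E^6$. For $j=5,4,\dots,0$, apply the function that subtracts $dE^j$ on $[dE^j,(d+1)E^j-\frac12]$ for each $d\in\{0,\dots,E-1\}$, interpolating linearly in between. Each function has at most $2E\le B$ segments. Together they map $\tau_s$ to $\tau_s-v_s$, and scaling the last one by $2Q^b$ gives $\tau_{s+1}$. This takes six registers, so every $\tau_s$ is in an even register.

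*Addresses.* The address $o_s$ is a function of $v_s$ that is constant on each of at most $2Q^{b-1}$ runs of consecutive integers. One odd register therefore computes it from $\tau_s$, with at most $4Q^{b-1}\le B$ segments. Next, the map

$$z\mapsto\Big(z,\ \max_{v\in\{0,\dots,R\}}(2vz-v^2)\Big)\tag{11}$$

sends each $z\in\{0,\dots,R\}$ to $(z,z^2)$. Applying it gives an even register holding $(o_s,o_s^2)$.

*Winners.* For each bank and address $o$, use an odd register whose second value is 0 and whose first value is

$$\max\Big\{0,\ \max_{s\text{ in the bank}}\big(\operatorname{pos}(s)-R(o_s-o)^2\big)\Big\}.$$

Each piece is affine in one pair $(o_s,o_s^2)$. The constant pieces take any such register of the bank as their source. The maximum equals $m$, and applying (11) gives the output register.

Apart from the outputs, we used at most $5S+O(L)\le\frac56K'L'+O(L)\le K'L'$ registers of each color. A register holding $(o_s,o_s^2)$ is the source of at most $3R\le4B$ pieces. Every other register is read by at most two registers, hence by at most $4B$ pieces. ∎

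*Proof of Lemma 2.5.* There are $O(LKb)$ types with $a_1=1$ or $a_2=1$, each with mean count at least $\mu$. There are $O(LKB)$ other types, each with mean count at least $B^2$. By the Chernoff bound, the first condition fails with probability at most

$$O(LKb)e^{-\kappa^2\mu/3}+O(LKB)e^{-\kappa^2B^2/3}\le0.01.$$

For $k\ge4$, $T_k$ is a sum of centered i.i.d. variables bounded by 1. By (5) and the smallness of $\zeta$ and $\eta$, the types other than the ballast contribute $O(LBW/\kappa)$ to $N\mathbb E|a_k|$. The ballast contributes no more than they do. Thus $\operatorname{Var}T_k=O(LBW/\kappa)$. By Bernstein's inequality, the second condition fails with probability at most $2Ke^{-\Omega(\kappa^3LB)}\le0.01$.

Finally, $n_*$ has mean $8LW$ and variance at most $8LB^2$. By Chebyshev's inequality, the third condition fails with probability at most $8/(100L)\le0.01$. ∎

## B Proofs for Section 3

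Because $\hat w$ is fitted to the sample, one decision boundary can pass through several samples. We therefore bound the number of ties uniformly in $w$.

**Lemma B.1.** Under Assumption 1.2, the following holds almost surely. For every $w$, at most $LK$ samples with $g(x_i)\ne0$ have more than one minimizer of $f_w(x_i,\cdot)$.

*Proof.* Fix $w$ and $y\ne y'$. Suppose $g(x)\ne0$ and $f_w(x,y)=f_w(x,y')$. Subtracting a large integer from every entry of $w_y$ and $w_{y'}$ makes both classes minimizers at $x$. So, by Assumption 1.2, such $x$ lie in a countable union of null sets.

Now suppose that $LK+1$ samples with $g(x_i)\ne0$ are tied at some $w$, and choose a tied pair of classes for each. This gives a consistent system of $LK+1$ affine equations in $LK$ unknowns, so one equation is implied by the others. It then holds at the least-norm solution of the others, which depends only on the other samples. By the first paragraph, this has probability zero for each of the finitely many choices of indices and classes. ∎

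Let $H_y(w)$ be the set of $x$ at which $y$ is the only minimizer of $f_w(x,\cdot)$.

**Lemma B.2.** Let $\epsilon<1$. Suppose that Assumption 1.2 and the conclusion of Lemma B.1 hold, and that for all $y,k$,

$$|\hat p_k-p_k|\le\epsilon p_k,\qquad\Big|\sum_ig_k(x_i)\mathbf 1_{H_y(\hat w)}(x_i)-N\mathbb E[g_k\mathbf 1_{H_y(\hat w)}]\Big|\le\epsilon Np_k.$$

Then $V(\hat h)\le\alpha+4\epsilon+2LK/(pN)$.

*Proof.* By (2) and Lemma B.1, the sum in the hypothesis is within $LK$ of $N\hat p_k\hat\gamma_{y,k}$, where $\hat\gamma_{y,k}\in[0,1]$ is the empirical rate of $\hat\pi$. By Assumption 1.2, $\mathbb E[g_k\mathbf 1_{H_y(\hat w)}]=p_k\gamma_{y,k}(\hat h)$. Hence $|\hat\gamma_{y,k}-\gamma_{y,k}(\hat h)|\le2\epsilon+LK/(pN)$. Primal feasibility completes the proof. ∎

Since $V\le1$, we may assume in both proofs below that the claimed error term is less than a small constant.

*Proof of Theorem 3.1.* We use the following standard inequality. Let $\mathcal H$ be a class of sets with VC dimension at most $d\ge1$, and let $\varphi$ be a function with values in $[0,1]$. For $t\ge1$, with probability at least $1-e^{-t}$,

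$$\sup_{H\in\mathcal H}\Big|\sum_i\varphi(x_i)\mathbf 1_H(x_i)-N\mathbb E[\varphi\mathbf 1_H]\Big|=O\Big(\sqrt{N\mathbb E[\varphi^2](d+t)}+t\Big).$$

The bound in expectation follows from Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996), with envelope $\varphi$. The tail bound follows from Bousquet (2002).

Each $H_y(w)$ is an intersection of $L-1$ sets of the form $\{x:r(x,y)-r(x,y')<g(x)\cdot v\}$. For fixed $y,y'$, these sets form a class of VC dimension at most $K+1$. So the sets $H_y(w)$ have VC dimension $O(LK\ln L)$ (Blumer et al., 1989). Apply the inequality to this class with the whole space added, taking $\varphi=g_k$ and $t=\ln(2LK/\delta)$. Since $\mathbb E[g_k^2]\le p_k$, a union bound over $y,k$ and Lemma B.2 give the result. ∎

*Proof of Theorem 3.2.* Fix a class $y$ and a candidate value $M\in(2^{-\beta}\mathbb Z\cap(0,N])^K$ of $\sum_ig(x_i)$. Define $w$ from $\psi$ with $M/N$ in place of $\hat p$. For a finite multiset $\Pi$ of inputs, of any size, let

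$$\Phi(\psi;\Pi)=\sum_{x\in\Pi}\Big(\min_{y'}f_w(x,y')-f_w(x,y)\Big)+M\cdot w_y-\frac{\alpha N}2\|\psi\|_1.$$

This is a concave function on the dual feasible space. When it has a maximizer, let $\psi(\Pi)$ be the one of least norm, and let $H(\Pi)$ be the corresponding set $H_y(w)$. If $\Pi$ is the sample and $M$ is its true total, then $\Phi$ is the dual objective up to a constant, so $\psi(\Pi)=\hat\psi$.

*A stopping property.* A point of $H(\Pi)$ contributes zero to $\Phi$ in a neighborhood of $\psi(\Pi)$. Adding or removing finitely many such points therefore leaves $\Phi$ unchanged near $\psi(\Pi)$. By concavity, $\psi(\Pi)$ remains a maximizer. The set of maximizers is convex and locally unchanged, so $\psi(\Pi)$ also remains the one of least norm.

Call $\Pi_0$ *reduced* if $\psi(\Pi_0)$ exists and no point of $\Pi_0$ lies in $H(\Pi_0)$. We have shown that $\psi(\Pi)$ exists exactly when $\Pi$ consists of a reduced $\Pi_0$ and further points in $H(\Pi_0)$. In that case $\Pi_0=\Pi\setminus H(\Pi)$ is unique, and $H(\Pi_0)=H(\Pi)$.

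*A change of measure.* Let $\Pi$ be a Poisson process with finite intensity measure $\nu$. By the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), every nonnegative function $\varphi$ satisfies

$$\mathbb E\big[\varphi(\Pi_0);\ \psi(\Pi)\text{ exists}\big]=\sum_{n\ge0}\frac1{n!}\int\varphi(\mathbf x)\,\mathbf 1[\mathbf x\text{ reduced}]\,e^{-\nu(H(\mathbf x)^c)}\,\nu^{\otimes n}(d\mathbf x).\tag{12}$$

Take $\nu=N\mathbb P_X$, fix $k$ and $|\lambda|\le1$, and let

$$\varphi(\mathbf x)=\exp\Big(\lambda\sum_{x\in\mathbf x}g_k(x)-\int_{H(\mathbf x)^c}(e^{\lambda g_k}-1)\,d\nu\Big).$$

The right side of (12) then coincides with the right side for $\varphi=1$ and intensity $e^{\lambda g_k}\nu$. The latter is a probability, so it is at most 1. Define

$$A=\sum_{x\in\Pi\setminus H(\Pi)}g_k(x)-N\mathbb E\big[g_k\mathbf 1_{H(\Pi)^c}\big].$$

Since $e^{\lambda g_k}-1\le\lambda g_k+\lambda^2g_k$, we get $\mathbb E[e^{\lambda A};\ \psi(\Pi)\text{ exists}]\le e^{\lambda^2Np_k}$. For $t\le Np_k$, choosing $\lambda=\pm\sqrt{t/(Np_k)}$ gives

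$$\Pr\big(\psi(\Pi)\text{ exists and }|A|>2\sqrt{Np_kt}\big)\le2e^{-t}.$$

*Returning to $N$ samples.* Conditioned on $|\Pi|=N$, the process is an i.i.d. sample. This event has probability at least $1/(e\sqrt N)$, so conditioning multiplies the last bound by at most $e\sqrt N$. Set

$$t=K\ln(2^\beta N)+\ln\big(4e\sqrt N\,LK/\delta\big).$$

Take a union bound over $y$, $k$, and the $(2^\beta N)^K$ values of $M$. With probability at least $1-\delta/2$, the bound $|A|\le2\sqrt{Np_kt}$ holds in every case where $\psi(\Pi)$ exists.

By Bernstein's inequality, with probability at least $1-\delta/2$, we also have $N|\hat p_k-p_k|\le2\sqrt{Np_kt}$ for all $k$. The true total is then positive in every coordinate, so it is among the candidates $M$. For this $M$, the deviation on $H_y(\hat w)$ in Lemma B.2 equals $N(\hat p_k-p_k)-A$. That lemma applies with $\epsilon=4\sqrt{t/(pN)}$ and gives the theorem. ∎
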